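# Vicarious Bayes Learning from Symbol Counts and the Shortest Data Length for HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feature map is called vicarious when it preserves the asymptotic Bayes generalization error. For hidden Markov models (HMMs), the known example shortens each sequence and keeps the order of its symbols. This paper asks how long the sequences must be when the order is discarded and only the symbol counts remain. For almost every binary HMM with $K+1$ states, learned at its true size, the counts of $L$ symbols give the error coefficient $\min\{L,(K+1)^2\}/2$. The shortest vicarious length is therefore exactly $(K+1)^2$, and at this length the feature space is as small as that of any vicarious map. For $M+1$ symbols, the length obtained by counting parameters is sufficient up to an absolute constant factor, which gives the order $K^{2/M}$. In contrast, the counts are not vicarious at any length when a large HMM learns an i.i.d. source.

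**Keywords:** Bayes Learning, Feature Map, Hidden Markov Model, Learning Coefficient

## 1 Introduction

Hidden Markov models describe sequences in speech, language and biology. Such data are often stored as summaries: a document becomes a bag of words, and a binary record becomes a number of events. These summaries remove the order, which is what the transition probabilities are meant to describe. It is natural to ask how much of the learning survives.

Yamazaki [11] gave a criterion for this kind of question. A feature map is *vicarious* if the Bayes generalization errors before and after the map have the same asymptotic form. He observed that a feature space needs more points than the model has parameters. He also derived a necessary length for truncated HMM sequences by comparing the numbers of equations and parameters, and tested its sufficiency by an experiment.

Much is now known about ordered sequences. Allman, Matias and Rhodes [1] bounded the window length that identifies a generic HMM. Huang et al. [5] and Sharan et al. [8] reduced it to a length logarithmic in the number of states. These arguments split a window into a past and a future, so they do not apply to counts. For data without order, Huang and Schneider [6] gave a tensor method under a different, randomized sampling scheme. Bruderer et al. [3] recovered the characteristic polynomial of a generator from the long-time counts of one monitored transition. Neither work gives the information carried by the counts at one finite length.

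The present paper studies the map that keeps only the counts of the first $L$ symbols. Let $K+1$ and $M+1$ be the numbers of states and symbols, and let $L_c$ be the first length at which the feature space has more points than the model has parameters. We prove the following.

1. For $M=1$ and almost every true model of the learner's size, the map is vicarious if and only if $L\ge L_c=(K+1)^2$. The error coefficient is obtained at every length.
2. For every $M$, the map is vicarious in the same setting when $L\ge42(L_c+1)$. For fixed $M$ and large $K$, the factor can be replaced by $1+O(\ln M/M)$.
3. For an i.i.d. true model, the coefficient of the counts is $O(K^{M/(M+1)})$ uniformly in $L$, whereas the original coefficient is at least $(K+1)/2$.

Section 2 relates the error to the rank of a model. Section 3 defines the counting map, and Section 4 gives the theorems. Sections 5 and 6 contain discussions and the conclusion. The longer proofs of lemmas are in the Appendix.

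## 2 The Bayes Learning and the Rank of a Model

Let $p(x|w)$ be a model on a finite set. We assume that it is polynomial in $w$, and positive in the interior of a compact polytope $W$. The prior has a smooth positive density on $W$, and the true distribution $q(x)=p(x|w^*)$ is positive.

The generalization error $G(n)$ is the mean Kullback divergence from $q$ to the Bayes predictive distribution given $n$ independent data. Its asymptotic form

$$G(n)\simeq\frac{\lambda}{n}-\frac{m-1}{n\ln n}\tag{1}$$

is governed by the largest pole $-\lambda$ of the zeta function of the Kullback divergence and by its order $m$ [10]. Near its zeros the divergence is comparable with $\|p(\cdot|w)-q\|^2$. Hence the pair $(\lambda,m)$ is characterized by

$$\mathrm{Vol}\{w\in W:\|p(\cdot|w)-q\|\le\epsilon\}\asymp\epsilon^{2\lambda}(\ln 1/\epsilon)^{m-1}\qquad(\epsilon\to0).\tag{2}$$

A feature map $\Phi$ induces the model $p_\Phi(y|w)=\sum_{\Phi(x)=y}p(x|w)$, which has its own pair $(\lambda_\Phi,m_\Phi)$.

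**Definition 1 ([11])** *The map $\Phi$ is vicarious if $(\lambda_\Phi,m_\Phi)=(\lambda,m)$.*

A property is *generic* if it holds outside a proper algebraic subset. The *rank* of a polynomial map is the maximum rank of its Jacobian matrix. It is attained generically and equals the dimension of the image. It may be computed at arbitrary complex parameters.

**Lemma 1** *If $w\mapsto p(\cdot|w)$ has rank $\rho$, then $(\lambda,m)=(\rho/2,1)$ for almost every $w^*\in W$.*

**Proof:** The real Zariski closure of the image has dimension $\rho$. Outside a null subset of $W$, the map is a submersion into the nonsingular part of this closure. Therefore the image of the prior has a density with respect to the $\rho$-dimensional volume. By the Lebesgue differentiation theorem, the mass of the $\epsilon$-ball around $q$, divided by $\epsilon^\rho$, has a finite positive limit for almost every $q$ under the image measure. Eq (2) gives the claim. **(End of Proof)**

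## 3 The Counting Map

### 3.1 Model Setting

We use the HMM of [11], with states numbered $0,\dots,K$ and symbols $1,\dots,M+1$, where $K,M\ge1$. The chain starts at state $0$, which emits the first symbol. The parameter consists of the transition probabilities $A=(a_{ij})$ and the output probabilities $(b_{ik})$. Thus $W$ is a product of simplices, and

$$\dim w=(K+1)(K+M).$$

The original sequences have length $L_0$. For $L\le L_0$, the *counting map* $\Psi_L$ sends a sequence to $y=(y_1,\dots,y_{M+1})$, where $y_k$ is the number of occurrences of $k$ among the first $L$ symbols. We write $\rho_L$ and $(\lambda_L,m_L)$ for the rank and the pair of the induced model. The feature space has $\binom{L+M}{M}$ points, so $\rho_L<\dim w$ below the length

$$L_c=\min\Big\{L:\binom{L+M}{M}-1\ge\dim w\Big\}.\tag{3}$$

We assume that $L_0$ is large enough for the original model to have rank $\dim w$. A feature map cannot increase the rank, so the rank computations below show that $L_0\ge42(L_c+1)$ is enough. By Lemma 1, for almost every $w^*$,

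$$\Psi_L\text{ is vicarious}\iff\rho_L=\dim w.\tag{4}$$

### 3.2 A Generating Function

Introduce variables $z_1,\dots,z_{M+1}$ and put

$$F_L=\sum_yp_{\Psi_L}(y|w)z^y,\qquad d_i=\sum_kb_{ik}z_k.$$

Let $\Lambda$ be the $M$-dimensional space of linear forms vanishing at $(1,\dots,1)$. Note that $d_0\notin\Lambda$. For $1\le i,j\le K$, define

$$u_i=a_{0i},\qquad C_{ij}=a_{ij}-a_{0j},\qquad\beta_i=d_i-d_0\in\Lambda.$$

Then $d_0$ and $\theta=(u,C,\beta)$ are affine coordinates of $w$. Put

$$D=\mathrm{diag}(d_1,\dots,d_K),\qquad p_0=1-d_0,\qquad h=u^T(I-DC)^{-1}\beta.$$

The homogeneous part of degree $\nu$ of a power series in $z$ is denoted by $[\,\cdot\,]_\nu$.

**Lemma 2** *It holds that*

$$F_L=d_0\Big[\frac1{p_0-h}\Big]_{L-1}.\tag{5}$$

*Fix $d_0$, and let $\sigma_L$ be the rank of $\theta\mapsto[h/p_0^2]_{L-1}$. Then $\rho_L\ge M+\sigma_L$.*

**Proof:** Define power series $V_i$ by $V_i=1+\sum_{j=0}^Ka_{ij}d_jV_j$. Summing over hidden paths gives $\sum_{L\ge1}F_L=d_0V_0$. Put $E_j=d_jV_j-d_0V_0$ for $j\ge1$. Since the rows of $A$ sum to one,

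$$V_0=1+d_0V_0+u^TE,\qquad V_i-V_0=(CE)_i.$$

The second equation gives $E=\beta V_0+DCE$. Hence $u^TE=hV_0$, and Eq (5) follows.

Write $F_L=d_0Q$. If $u$ is replaced by $\epsilon u$, then

$$Q=d_0^{L-1}+\epsilon[h/p_0^2]_{L-1}+O(\epsilon^2).$$

So the derivatives of $F_L$ in $\theta$ generically span at least $\sigma_L$ dimensions. All of them are divisible by $d_0$.

The derivative in $d_0$ in a direction $\xi\in\Lambda$ is congruent to $\xi Q$ modulo $d_0$. Generically $d_0$ does not divide $Q$, because $Q=d_1^{L-1}$ when $a_{01}=a_{11}=1$. These derivatives therefore add $M$ dimensions. **(End of Proof)**

## 4 Data Length for the Vicarious Learning

### 4.1 Binary Outputs

Let $M=1$. Given linear forms $f_0,\dots,f_K$ in two variables and a polynomial $\phi$, write

$$B_{ij}(\phi)=\sum_{r=0}^{\nu}\phi(r)f_i^{\nu-r}f_j^r.$$

We use the following $3K+K(K-1)=K^2+2K$ forms of degree $\nu$:

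$$\begin{aligned}&B_{0j}(1),\ B_{0j}(r),\ B_{0j}(r^2)&&(1\le j\le K),\\&B_{ij}(1),\ B_{ij}(r)&&(1\le i<j\le K).\end{aligned}\tag{6}$$

**Lemma 3** *Let $\nu=L-2\ge0$ and $f_0=d_0$. For generic $f_1,\dots,f_K$, the forms in Eq (6) span at most $\sigma_L$ dimensions.*

The proof is in the Appendix. The next lemma isolates one leading term of a determinant, as in the tropical approach to dimension problems [4].

**Lemma 4** *For generic $f_0,\dots,f_K$, the forms in Eq (6) span $\min\{\nu+1,K^2+2K\}$ dimensions.*

**Proof:** One example suffices. Take $f_i=t^{-(K+1)i}z_1+t^iz_2$ and let $t\to\infty$. For $i<j$, use the variables $z_1'=t^{-(K+1)i}z_1$ and $z_2'=t^jz_2$. In them, $f_i\to z_1'$ and $f_j\to z_2'$. Hence the coefficient of $z_1^{\nu-r}z_2^r$ in $t^{(K+1)i\nu}B_{ij}(\phi)$ is

$$t^{r\omega_{ij}}(\phi(r)+o(1)),\qquad\omega_{ij}=(K+1)i+j.\tag{7}$$

The numbers $\omega_{ij}$ are distinct. Group the forms into blocks by $(i,j)$, order the blocks by increasing $\omega_{ij}$, and order each block by the degree of $\phi$. Keep the first $N=\min\{\nu+1,K^2+2K\}$ forms and the columns $r=0,\dots,N-1$.

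Expand the resulting determinant along the blocks. By the rearrangement inequality, exactly one assignment of columns to blocks has the highest power of $t$. It gives consecutive columns to the blocks in increasing order. By Eq (7), its leading coefficient is a product of nonzero Vandermonde determinants. So the determinant is nonzero for large $t$. **(End of Proof)**

**Theorem 1** *Let $M=1$. For almost every $w^*\in W$ and every $L\ge1$,*

$$\lambda_L=\frac12\min\{L,(K+1)^2\},\qquad m_L=1.\tag{8}$$

*In particular, $\Psi_L$ is vicarious if and only if $L\ge(K+1)^2$.*

**Proof:** The feature space has $L+1$ points and $\dim w=(K+1)^2$, so $\rho_L\le\min\{L,(K+1)^2\}$. Equality is clear for $L=1$.

Let $L\ge2$. A linear change of variables allows $f_0=d_0$ in Lemma 4. Lemmas 2, 3 and 4 then give

$$\rho_L\ge1+\min\{L-1,K^2+2K\}.$$

The two bounds agree, and Lemma 1 completes the proof. **(End of Proof)**

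At $L=(K+1)^2$ the feature space has $\dim w+1$ points. Any map into a smaller set gives rank below $\dim w$. Thus, for almost every true model, the counting map has the smallest feature space among all vicarious maps.

### 4.2 General Alphabets

Let $M\ge2$ and $\nu=L-1$. We differentiate $[h/p_0^2]_\nu$ at $u=(1,\dots,1)^T$ and $C=\mathrm{diag}(\alpha_1,\dots,\alpha_K)$. Put

$$f_i=\alpha_id_i=\alpha_i(d_0+\beta_i),\qquad p_i=1-f_i.$$

A generic pair $(\alpha_i,\beta_i)$ corresponds to a generic linear form $f_i$.

For diagonal $C$ we have $h=\sum_iu_i\beta_i/p_i$. So the $M+2$ derivatives in $u_i$, $C_{ii}$ and $\beta_i$ depend only on $f_i$. Let $U(f_i)$ be their span, and enlarge it to

$$U^+(f_i)=U(f_i)+\mathrm{span}\Big\{d_0^\nu,\ \Big[\frac1{p_0p_i}\Big]_\nu,\ \Big[\frac1{p_0^2p_i}\Big]_\nu\Big\},$$

whose dimension is at most $M+5$.

For $i\ne j$, the derivative of $h$ in $C_{ij}$ is $d_i\beta_j/(p_ip_j)$, and

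$$\alpha_i\alpha_j\frac{d_i\beta_j}{p_ip_j}=\Big(\frac1{p_i}-1\Big)\Big(\frac{1-\alpha_j+\alpha_jp_0}{p_j}-1\Big).\tag{9}$$

Define two vectors, symmetric in $f$ and $f'$, by

$$v_a(f,f')=\Big[\frac1{p_0^a(1-f)(1-f')}\Big]_\nu\qquad(a=1,2).$$

By Eq (9), modulo $U^+(f_i)+U^+(f_j)$, the derivatives of $[h/p_0^2]_\nu$ in $C_{ij}$ and $C_{ji}$ are nonzero multiples of

$$(1-\alpha_j)v_2+\alpha_jv_1\quad\text{and}\quad(1-\alpha_i)v_2+\alpha_iv_1,$$

evaluated at $(f_i,f_j)$. This change of basis is invertible when $\alpha_i\ne\alpha_j$. By Lemma 2, $\rho_L=\dim w$ therefore follows from two conditions on generic $f_1,\dots,f_K$:

- **(A)** The sum of the spaces $U(f_i)$ has dimension $K(M+2)$.
- **(B)** The vectors $v_a(f_i,f_j)$, for $a=1,2$ and $i<j$, are independent modulo $\sum_iU^+(f_i)$.

**Lemma 5** *Condition (A) holds if $\binom{k+M-1}{M-1}\ge K$ and $\nu\ge2k+3$ for some integer $k\ge1$.*

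The proof is in the Appendix.

Condition (B) concerns all pairs of states, which makes an explicit example hard to find. We reduce it to pairs taken from two separate lists. The argument adapts the rank method for weakly saturated graphs [2, 7].

**Lemma 6** *Suppose that $T\ge5(K+M)$, and that there are linear forms $g_1,\dots,g_T,g_1',\dots,g_T'$ for which the $2T^2$ vectors $v_a(g_i,g_j')$ are independent. Then condition (B) holds.*

**Proof:** We may assume $K\ge2$. Suppose that (B) fails. Then the two vectors of some pair are dependent modulo the spaces $U^+(f_i)$ and the vectors of all other pairs. This statement compares two ranks, both of which are generically constant. By symmetry, it holds for every pair in a generic $K$-tuple.

Choose $f_1,\dots,f_{K-2}$ and all $g_i,g_j'$ jointly generic. The $2T^2$ vectors remain independent. Let $Z$ be spanned by the spaces $U^+$ of all these forms, together with the vectors $v_a$ of all pairs that contain some $f_k$. Then

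$$\dim Z\le(2T+K-2)\{M+5+2(K-2)\}\le\frac{11T}{5}\cdot2(K+M)<T^2.$$

Apply the first paragraph to the tuple $(f_1,\dots,f_{K-2},g_i,g_j')$. The two vectors $v_a(g_i,g_j')$ span at most one dimension modulo $Z$. Hence $2T^2\le T^2+\dim Z<2T^2$, a contradiction. **(End of Proof)**

**Lemma 7** *Put $N=\lfloor M/2\rfloor-1$ and $\delta=M-2N\in\{2,3\}$. Let $e,R$ be positive integers with $\nu\ge2e+4R$. Then there are two lists of*

$$T=R\,\lfloor\sqrt R\rfloor^{\delta-2}\binom{e+N}{N}\tag{10}$$

*linear forms for which the $2T^2$ vectors $v_a(g_i,g_j')$ are independent.*

The proof is in the Appendix.

**Theorem 2** *The following hold for almost every $w^*\in W$.*

1. *For all $K,M\ge1$, the map $\Psi_L$ is not vicarious when $L<L_c$, and is vicarious when $L\ge42(L_c+1)$.*
2. *For fixed $M\ge3$ and sufficiently large $K$, it is vicarious when*

$$L\ge\Big(1+\frac5M\Big)(26M^4)^{1/M}L_c.\tag{11}$$

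*For fixed $M$ we have $L_c\sim(M!\,K^2)^{1/M}$, so the shortest vicarious length has order $K^{2/M}$.*

**Proof:** The negative statement follows from Eqs (3) and (4). Theorem 1 covers $M=1$, so let $M\ge2$. Note that $L_c\ge2$. Put

$$S=(L_c+1)^{\delta/2}\binom{L_c+N}{N}.$$

Count the monomials of degree at most $L_c$ in $M$ variables by dividing the variables into groups of sizes $N$, $N$ and $\delta$. This gives $K^2<\binom{L_c+M}{M}\le S^2$. Also $M\le3(N+1)\le S$.

Take $e=L_c$ and $R=10(L_c+1)$ in Lemma 7. Then $T\ge10S\ge5(K+M)$. By Lemma 6, condition (B) holds for $\nu\ge42L_c+40$. Moreover,

$$\binom{L_c+M-1}{M-1}^2\ge(L_c+1)\binom{L_c+M-1}{M-1}\ge\binom{L_c+M}{M}>K^2,$$

so Lemma 5 applies with $k=L_c$. This proves the first statement.

For the second, put $\kappa=(26M^4)^{1/M}$, $e=\lceil\kappa L_c/2\rceil$ and $R=\lceil\kappa L_c/M\rceil$. As $K\to\infty$,

$$\frac{T^2}{K^2}\to\frac{\kappa^MM!}{M^\delta4^N(N!)^2}\ge\frac{\kappa^M}{M^4}=26,$$

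because $M!\ge(2N)!\ge4^N(N!)^2/M$. Hence $T\ge5(K+M)$ for large $K$. Eq (11) implies $\nu\ge2e+4R$ for large $K$, so (B) holds. Lemma 5 needs only $k=O(K^{1/(M-1)})$, which is $o(L_c)$ for $M\ge3$. **(End of Proof)**

### 4.3 Redundant Hidden States

The words "almost every" cannot be removed from Theorems 1 and 2. The most redundant true models behave differently.

**Theorem 3** *Let the true symbols be i.i.d. with positive probabilities, and let $L_0\ge K+1$. Then $\lambda\ge(K+1)/2$, whereas for fixed $M$*

$$\sup_L\lambda_L=O(K^{M/(M+1)}).\tag{12}$$

*Hence no $\Psi_L$ is vicarious when $K$ is large. If $M=1$, then $\lambda_L\le(K+2)/4$, and no $\Psi_L$ is vicarious for any $K\ge1$.*

**Proof:** *The original space.* Let $c_i$ be $b_{i1}$ minus the true probability of symbol $1$. At time $t$, the probability of symbol $1$ differs from its true value by $(A^{t-1}c)_0$. For $t=1,\dots,K+1$, these differences define a linear map of $c\in\mathbb R^{K+1}$. Subtracting consecutive rows shows that its determinant is

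$$\Delta=\det\big(u,C^Tu,\dots,(C^T)^{K-1}u\big).$$

For fixed $A$, the volume in Eq (2) is thus at most a constant times

$$\min\{1,\epsilon^{K+1}/|\Delta|\}\le\epsilon^{(K+1)s}|\Delta|^{-s}\qquad(0<s<1).$$

It remains to see that $|\Delta|^{-s}$ is locally integrable. We use the standard Hessenberg reduction of a Gaussian matrix. Give $(u,C)$ independent standard normal entries, and orthonormalize the columns to $o_1,o_2,\dots$. Given the earlier steps, $C^To_j$ is a standard normal vector. Its component orthogonal to $o_1,\dots,o_j$ has a chi-distributed length with $K-j$ degrees of freedom.

Hence $|\Delta|$ is distributed as $\prod_{j=1}^K(\chi_j)^j$, where the $\chi_j$ are independent chi variables with $j$ degrees of freedom. The mean of $(\chi_j)^{-js}$ is finite for $s<1$. Letting $s\to1$ gives $2\lambda\ge K+1$.

*The feature space.* Let $d_*$ be the linear form of the true output distribution, and write $d_i=d_*+\gamma_i$ with $\gamma_i\in\Lambda$.

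If $M=1$, the part of $F_L-d_*^L$ that is linear in $\gamma$ has only one coefficient. Require this coefficient to be $O(\epsilon)$ and $\|\gamma\|\le\sqrt\epsilon$. For each $A$ this leaves a volume of order at least $\epsilon^{1+K/2}$, uniformly in $A$, on which $F_L-d_*^L=O(\epsilon)$. So $\lambda_L\le(K+2)/4$.

For general $M$, the case $L=1$ gives $\lambda_1=M/2$. For $L\ge2$, write

$$F_L=d_0\Big(d_*^{L-1}+\sum_{j=1}^{L-1}d_*^{L-1-j}Q_j(A,\gamma)\Big),$$

where $Q_j\in\mathrm{Sym}^j\Lambda$ is homogeneous of degree $j$ in $\gamma$. Let $k\ge2$ satisfy $2k^{M+1}\le K$, and put $l=\min\{k-1,L-1\}$. The space $\mathcal P=\bigoplus_{j=1}^l\mathrm{Sym}^j\Lambda$ has dimension $r\le k^M$.

Consider the points $\prod_{t=1}^l(1+\xi_t)-1\in\mathcal P$ with $\xi_t\in\Lambda$. Set $\xi_t=0$ for $t>j$, and average over the sign changes of $\xi_1,\dots,\xi_j$ whose product is prescribed. The result is $\pm\xi_1\cdots\xi_j$. So $0$ is interior to the convex hull of these points. By Steinitz's theorem [9], an interior point of a convex hull in $\mathbb R^r$ is interior to the hull of at most $2r$ of the points.

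Build an HMM in which state $0$ branches into one deterministic path of $l$ states for each chosen point. The values of $\gamma$ along the path are its $\xi_t$. All paths end in one absorbing state. This state and state $0$ have $\gamma=0$. The construction uses at most $2rl+1\le K$ states besides $0$.

Then $(Q_1,\dots,Q_l)$ is the convex combination of the chosen points given by the branching probabilities. It vanishes for some positive branching probabilities, and is a submersion in them. Mix $A$ with a small multiple of the uniform transition matrix, and adjust the branching probabilities by the implicit function theorem. This gives a submersive zero with $\gamma_0=0$ and all $a_{ij}>0$.

Near this zero, the points $(A,\gamma_1,\dots,\gamma_K)$ with $\|(Q_1,\dots,Q_l)\|\le\epsilon$ have volume of order $\epsilon^r$. Multiply $\gamma_1,\dots,\gamma_K$ by $\epsilon^{1/k}$, and allow $\|\gamma_0\|\le\epsilon$. For small $\epsilon$ the resulting parameters lie in $W$, and homogeneity gives $F_L-d_*^L=O(\epsilon)$. Therefore

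$$2\lambda_L\le k^M+\frac{KM}{k}+M.$$

The choice $k=\lfloor(K/2)^{1/(M+1)}\rfloor$ proves Eq (12). **(End of Proof)**

## 5 Discussions

Theorems 1 and 2 measure the value of order in terms of length. With order, a length of order $\ln K$ identifies a generic HMM [5, 8]. Without it, a length of order $K^{2/M}$ is necessary and sufficient to retain every parameter direction. For example, the number of ones among 100 outputs is vicarious for almost every binary HMM with ten states, and the number among 99 outputs is not.

Theorem 3 matters for model selection, which was a motivation in [11]. For an i.i.d. source, the original error coefficient grows at least linearly with the number of redundant states, while that of the counts grows sublinearly. An error evaluated on counts therefore understates the cost of a large model, and longer sequences do not repair this.

The results have limits. Definition 1 concerns the coefficients of the error. Full rank implies that the counts leave finitely many candidates for a generic parameter, but it does not imply uniqueness or equal estimation variance. The constant 42 has not been optimized, and the exact shortest length for $M\ge2$ is not determined here. True models with more than one state and fewer states than the learner also remain to be studied.

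## 6 Conclusion

We determined the data length at which symbol counts preserve the Bayes generalization error of a generic HMM. It is exactly $(K+1)^2$ for binary outputs, and it is within an absolute constant factor of the parameter-counting bound for every alphabet. For an i.i.d. source and a large learner, no length preserves the error.

## Appendix

### Proof of Lemma 3

Write $\beta_i=\gamma_i\xi$, where $\xi$ spans $\Lambda$ and the $\gamma_i$ are scalars. With $\Gamma=\mathrm{diag}(\gamma_i)$,

$$h=\xi\,u^T(I-d_0C-\xi\Gamma C)^{-1}\gamma.$$

Consider a generic complex triple $(u,X,v)$, where $X=d_0X_0+\xi X_1$ is a $K\times K$ matrix of linear forms. A change of basis diagonalizes $X_1X_0^{-1}$. A further diagonal change of basis makes $v$ the vector of its eigenvalues. These changes preserve $u^T(I-X)^{-1}v$ and bring it to the form $h/\xi$. Hence $\sigma_L$ is also the rank of

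$$(u,X,v)\mapsto\big[u^T(I-X)^{-1}v/p_0^2\big]_\nu.\tag{13}$$

Put $p_i=1-f_i$. By genericity, any two of the $f_i$ are independent, and any three of the $p_i$ form a basis of the affine forms. Take $u_i=i$, $v_i=1$ and

$$X=\mathrm{diag}(f_1,\dots,f_K)+\epsilon J,$$

where $J_{ji}=f_i$ for $j>i$ and all other entries of $J$ vanish.

Let $\mathcal T$ be the space of limits, as $\epsilon\to0$, of vectors in the image of the differential of Eq (13). Independence is an open condition, so $\dim\mathcal T\le\sigma_L$. Let $\mathcal S$ be the space of power series whose part of degree $\nu$ lies in $\mathcal T$. We show that $\mathcal T$ contains the forms in Eq (6).

*First-order limits.* Put $R=u^T(I-X)^{-1}$ and $S=(I-X)^{-1}v$. The derivatives of $u^T(I-X)^{-1}v$ include $R_i$ and $gR_iS_j$ for every linear form $g$. At $\epsilon=0$ these span

$$\mathcal A=\mathrm{span}\{g/(p_ip_j):g\text{ affine},\ 1\le i\le j\le K\}.$$

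Thus $\mathcal A/p_0^2\subset\mathcal S$.

*Second-order limits.* For $i<j$, expanding $(I-X)^{-1}$ in $\epsilon$ gives

$$\lim_{\epsilon\to0}\frac1\epsilon\Big(\frac{R_iS_j}{u_i}-\frac{R_jS_i}{u_j}\Big)=\frac1{p_ip_j}\sum_{k=1}^K\frac{t_k}{p_k},\tag{14}$$

where

$$t_k=\frac{u_k}{u_i}J_{ki}+J_{jk}-\frac{u_k}{u_j}J_{kj}-J_{ik}.$$

In particular, $t_i=f_i$ and $t_j=u_jf_i/u_i$.

Multiply Eq (14) by $u_if_i$, so that it becomes a limit of derivatives. The terms with $k\ne i,j$ lie in $\mathcal A$, since $t_k$ is a combination of $p_i,p_j,p_k$. The other two terms sum to $f_i^2\psi$, where

$$\psi=\frac{u_i}{p_i^2p_j}+\frac{u_j}{p_ip_j^2}.$$

Since $\psi-f_i^2\psi=(1+f_i)p_i\psi\in\mathcal A$, we obtain $\psi/p_0^2\in\mathcal S$.

*Removing $p_0$.* For $a,b\in\{1,2\}$ and $0\le i<j$,

$$\Big[\frac1{p_i^ap_j^b}\Big]_\nu=B_{ij}\big((\nu-r+1)^{a-1}(r+1)^{b-1}\big).\tag{15}$$

The space $\mathcal A/p_0^2$ contains $1/(p_0^2p_j^2)$, $1/(p_0p_j^2)$ and $1/(p_0^2p_j)$. The three corresponding polynomials in Eq (15) span all polynomials in $r$ of degree at most two. So $\mathcal T$ contains the first line of Eq (6). In particular, $1/(p_0p_j)\in\mathcal S$.

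For $1\le i<j$, write

$$1=sp_0+s'p_i+s''p_j.\tag{16}$$

Here $s\ne0$, because $f_i$ and $f_j$ are independent. Multiplying Eq (16) by $1/(p_0p_ip_j)\in\mathcal A/p_0^2$ shows that $1/(p_ip_j)\in\mathcal S$.

Next, multiply Eq (16) by $\psi/p_0^a$, first with $a=2$ and then with $a=1$. The terms $p_i\psi/p_0^a$ and $p_j\psi/p_0^a$ lie in $\mathcal A/p_0^2$. We obtain $\psi/p_0\in\mathcal S$, and then $\psi\in\mathcal S$.

By Eq (15), $\mathcal T$ contains $B_{ij}(1)$ and $B_{ij}\big(u_i(\nu-r+1)+u_j(r+1)\big)$. As $u_i\ne u_j$, it contains $B_{ij}(r)$. **(End of Proof)**

### Proof of Lemma 5

For one state with parameters $(\alpha,\beta)$,

$$\Big[\frac{\beta}{(1-\alpha d_0-\alpha\beta)p_0^2}\Big]_\nu=\sum_{j=1}^\nu\phi_j(\alpha)\,d_0^{\nu-j}\beta^j,$$

where $\phi_j$ is the coefficient of $t^{\nu-j}$ in $\alpha^{j-1}(1-\alpha t)^{-j}(1-t)^{-2}$. In particular,

$$\frac{\phi_\nu\phi_{\nu-2}}{\phi_{\nu-1}^2}=\frac{\binom{\nu-1}{2}\alpha^2+2(\nu-2)\alpha+3}{((\nu-1)\alpha+2)^2}.\tag{17}$$

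This ratio is not constant, since it tends to $3/4$ at $0$ and to a value below $1/2$ at infinity.

Vary $(u_i,\alpha_i,\beta_i)$ in a direction $(c,c',\xi)$. The coefficient of $d_0^{\nu-j}$ in the derivative is

$$\beta_i^{j-1}\{(c\phi_j+c'\phi_j')\beta_i+j\phi_j\xi\}\in\beta_i^{j-1}\Lambda.\tag{18}$$

For $j\ge2k+1$, the sum of the spaces $\beta_i^{j-1}\Lambda$ is direct. By duality, this says that a homogeneous polynomial function of degree $j$ on $\Lambda$ can have arbitrary gradients at $\beta_1,\dots,\beta_K$. The assumption on $k$ provides polynomials $P_i$ of degree $k$ that vanish at all of these generic points except $\beta_i$. Sums of the $P_i^2$, multiplied by homogeneous polynomials of degree $j-2k\ge1$, give the required gradients.

Thus a linear relation among the derivatives forces Eq (18) to vanish for each $i$ and for $j=\nu-2,\nu-1,\nu$. Then $\xi=c''\beta_i$ for a scalar $c''$, and

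$$c+c'\phi_j'/\phi_j+c''j=0.$$

The second difference in $j$ is $c'$ times the logarithmic derivative of Eq (17), which is generically nonzero. Hence $c'=0$, and then $c=c''=0$. **(End of Proof)**

### Proof of Lemma 7

As $t\to\infty$,

$$t^{-\nu}v_1(tg,tg')\to\sum_{r=0}^\nu g^r(g')^{\nu-r},\qquad t^{1-\nu}(v_2-v_1)(tg,tg')\to d_0\sum_{r=1}^\nu g^{r-1}(g')^{\nu-r}.\tag{19}$$

It suffices to find lists for which these limits are independent.

Choose a basis of $\Lambda$ consisting of $\xi_0,\dots,\xi_N,\eta_0,\dots,\eta_N$ and, if $M$ is odd, one more form $\zeta$. Put

$$g=s\Big(\tau d_0+\xi_0+\sum_{k=1}^NP_k\xi_k\Big),\qquad g'=s'\Big(\tau'\zeta+\eta_0+\sum_{k=1}^NP_k'\eta_k\Big).$$

For even $M$, everything involving $\zeta$ and $\tau'$ is omitted. The coefficients range independently over the following sets.

- $P$ and $P'$ each range over $\binom{e+N}{N}$ points on which interpolation by polynomials of degree at most $e$ is uniquely solvable.
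- $\tau$ and $\tau'$ each take $R$ distinct nonzero values.
- For even $M$, $s=1$ and $s'$ takes $R$ distinct nonzero values.
- For odd $M$, $s=2^k$ and $s'=2^{-\lfloor\sqrt R\rfloor k'}$ with $0\le k,k'<\lfloor\sqrt R\rfloor$.

Each list has the size in Eq (10). The ratio $s/s'$ determines $(s,s')$ and takes at most $R$ values.

Consider the monomials of degree $\nu$ that have degree $r$ in $(d_0,\xi_0,\dots,\xi_N)$. Let $i$ and $j$ be the exponents of $d_0$ and $\zeta$. Let $I$ and $I'$ be the exponent vectors of $(\xi_1,\dots,\xi_N)$ and $(\eta_1,\dots,\eta_N)$. Since $\nu\ge2e+4R$, such a monomial exists for every choice of

$$0\le i<2R,\qquad0\le j<R,\qquad|I|,|I'|\le e,\qquad2R+e\le r<3R+e.\tag{20}$$

Its coefficient in the first limit of Eq (19) is

$$(s')^\nu(s/s')^r\tau^i(\tau')^jP^I(P')^{I'}$$

times a positive number that depends only on the monomial. Its coefficient in the second limit is the first coefficient multiplied by $i/(rs\tau)$.

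After absorbing nonzero constants, a linear relation therefore gives

$$\sum_{(g,g')}\Big(c_{g,g'}+\frac ir\,c'_{g,g'}\Big)(s/s')^r\tau^i(\tau')^jP^I(P')^{I'}=0$$

throughout the range of Eq (20). Interpolation in $I$, $I'$ and $j$ separates the values of $P$, $P'$ and $\tau'$.

For fixed $r$, the $2R$ sequences $\tau^i$ and $i\tau^i$ on $0\le i<2R$ are independent, by the confluent Vandermonde determinant. This separates the values of $\tau$, and separates $c$ from $c'$. Finally, the $R$ consecutive values of $r$ separate the ratios $s/s'$. All coefficients of the relation vanish. **(End of Proof)**
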